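\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\title{Constrained SPPCSO: The Trade-off between Estimation Error and Running Time for High-Dimensional Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicollinearity enters the error bounds of penalized regression through the restricted eigenvalue $\kappa$. For the Single-Parametric Principal Component Selection Operator (SPPCSO) with $q$ active variables out of $p$, Hu and Yang give a bound of order $\kappa^{-1}\sigma\sqrt{q\log p/n}$. We keep their objective and add convex constraints, indexed by a budget $m$, at a computational cost of $p^{O(m)}$. The new estimator retains their bound with a smaller constant. For every $\ell\le\min(m,q)$ its error is also $O(\sigma\sqrt{q\log(ep/q)/(n\kappa_\ell)})$, where $\kappa_\ell$ is a restricted eigenvalue that involves $\ell$ coordinates at a time. Neither $q$ nor $\kappa_\ell$ has to be known. Since $\kappa_q\ge\kappa$, the original condition gives the minimax rate at the top level, with $\kappa^{-1/2}$ in place of $\kappa^{-1}$. The intermediate levels give minimax rates for correlated Gaussian designs in time $p^{o(q)}$, at sample sizes between $q\log p$ and $q^2\log p$. We also obtain variable selection consistency without an irrepresentable condition. Finally, for budgets up to $\kappa q$, we prove a lower bound against low-degree polynomials that matches the resulting curve of error against running time.
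\end{abstract}

\section{Introduction}\label{sec1}

Consider the linear model
\begin{equation}\label{model}
y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),
\end{equation}
where $X$ is an $n\times p$ design matrix and $\beta^*$ has support $S$ of size $q\ge1$. Put $C=X^TX/n$. The usual measure of multicollinearity in high dimensions is the restricted eigenvalue (RE) of \citet{BRT2009}, which we take in the form
\[
\kappa=\min_{0\ne\nu\in c(S)}\frac{\nu^TC\nu}{\|\nu\|_2^2},\qquad c(S)=\{\nu:\|\nu_{S^c}\|_1\le3\|\nu_S\|_1\}.
\]

\citet{HY2026} proposed SPPCSO for strongly correlated data. It adds to the Lasso \citep{T1996} a quadratic penalty built from principal components. Their Theorem~1, in the form reached in its proof, reads
\begin{equation}\label{old}
\|\hat\beta-\beta^*\|_2\le\frac{21\sqrt2\,\sigma}{2\kappa}\sqrt{\frac{q\log p}{n}} .
\end{equation}
This is also the order of the classical Lasso bound. \citet{BLT2018} reduced $\log p$ to $\log(ep/q)$ for the Lasso and Slope under a slightly stronger condition, but the factor $1/\kappa$ remains. \citet{B2018} and \citet{PM2024} showed that ill-conditioning causes a real loss for the Lasso.

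Two kinds of estimator do better. Best subset selection has error of order $\sigma\sqrt{q\log(ep/q)/(n\phi_{2q})}$, where $\phi_{2q}$ is the smallest $2q$-sparse eigenvalue of $C$. This follows from the prediction bound of \citet{RWY2011}, and it requires a search through about $p^q$ models. At the other extreme, \citet{JN2011} compute one optimal linear contrast for each coordinate and minimize the $L_1$ norm under constraints on these contrasts; see also \citet{JN2020,JN2026}. Their method runs in polynomial time, but they show that when $p$ is much larger than $n$ its condition forces $n\gtrsim q^2$. The thresholded least squares estimator of \citet{PM2024} needs $n\ge p$. Evidence that polynomial time has a statistical price was given, for prediction error, by \citet{ZWJ2014}, \citet{KKMR2024} and \citet{BDT2024}.

This paper improves \eqref{old} and covers the running times between these two extremes. We minimize the SPPCSO objective over a convex confidence set built from contrasts on at most $m$ coordinates. Theorem~\ref{th1} bounds the error by a constant times
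\begin{equation}\label{new}
\sigma\sqrt{\frac qn}\,\min\left\{\frac{\sqrt{\log p}}{\kappa},\ \min_{\ell\le\min(m,q)}\sqrt{\frac{\log(ep/q)}{\kappa_\ell}}\right\},
\end{equation}
with $\kappa_\ell$ defined in \eqref{kl}. Theorem~\ref{th2} gives variable selection consistency at the same cost. Theorem~\ref{th3} gives a matching low-degree lower bound for every nondecreasing sequence of prescribed lower bounds on the $\kappa_\ell$. To our knowledge, this trade-off has not been obtained before.

Several ideas are borrowed. At level $\ell=1$ our contrasts are essentially those of \citet{JN2011}, and similar quadratic programs appear in \citet{JM2014} and \citet{KKMR2024}. Enumeration of small subsets was used to verify the null space property by \citet{CMX2018}, and for restricted isometry certification and sparse PCA by \citet{DKWB2021,DKWB2024}. The lower bound starts from the negatively spiked covariance of \citet{KKMR2024} and \citet{BDT2024}.

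Section~\ref{sec2} defines the estimator and compares it with earlier methods. Section~\ref{sec3} proves the error bound and selection consistency. Section~\ref{sec4} gives the algorithm and two examples, Section~\ref{sec5} proves the lower bound, and Section~\ref{sec6} concludes.

\section{Method}\label{sec2}

Throughout, $\sigma$ is known, $p\ge2$ and $C_{jj}\le1$ for all $j$. We write $\|\nu\|_{(k)}$ for the Euclidean norm of the $k$ entries of $\nu$ that are largest in absolute value.

\subsection{The constrained SPPCSO}

The SPPCSO objective is
\[
\mathcal L(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\frac1{2n}\|Z\beta\|_2^2+\lambda\|\beta\|_1 .
\]
In the theory of \citet{HY2026}, $Z^TZ$ vanishes outside $S\times S$ and has there the eigenvectors of $X_S^TX_S$, with eigenvalues controlled by a parameter $\theta$. Their algorithm uses the Lasso support in place of $S$. Here $Z$ may be any matrix with $p$ columns, and it may depend on the data.

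For $1\le\ell\le p$, let $\mathcal I_\ell$ be the set of triples $i=(s,u,a)$ such that
\begin{itemize}
\item $s\in\{\frac14,\frac24,\frac34,\dots,4p\}$;
\item $u\in\{-1,0,1\}^p$ has exactly $\ell$ nonzero entries;
\item $a\in\mathbb Z^p$ has exactly $\ell$ nonzero entries and $\|a\|_1\le2\ell$.
\end{itemize}
The pair $(s,u)$ describes a convex cone that may contain the estimation error, and $a$ is a direction in which the error is tested. Define the polyhedron
\[
B_i=\{z\in\R^p:\ \ell\|z\|_1\le s\,u^Tz,\quad a^Tz\ge\|a\|_2\}.
\]
Let $x_i$ be the point of smallest Euclidean norm in the polyhedron $XB_i$. The \emph{contrast} is $w_i=x_i/\|x_i\|_2$, with $w_i=0$ if $B_i$ is empty or $x_i=0$. It depends only on $X$. Put
\[
F_\ell(r)=\frac1{|\mathcal I_\ell|}\sum_{i\in\mathcal I_\ell}\exp\left\{\frac{(w_i^Tr)^2}{3\sigma^2}\right\}.
\]
Given a budget $m\in\{1,\dots,p\}$ and $\delta\in(0,1)$, the \emph{constrained SPPCSO} is
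\begin{equation}\label{est}
\hat\beta\in\argmin_\beta\left\{\mathcal L(\beta):\ F_\ell(y-X\beta)\le2^{\ell+1}/\delta\ \text{ for }\ell=1,\dots,m\right\}.
\end{equation}
We constrain an average over the contrasts instead of their maximum, because this is what yields $\log(ep/q)$ without knowledge of $q$.

\begin{proposition}\label{pr1}
Problem \eqref{est} is convex, is strictly feasible and has a solution. With probability at least $1-\delta$, $F_\ell(\varepsilon)\le2^{\ell+1}/\delta$ for all $\ell$, so that $\beta^*$ is feasible. Moreover,
\begin{equation}\label{count}
|\mathcal I_\ell|\le16^{\ell+1}p\binom p\ell^2 .
\end{equation}
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{pr1}}
Each $F_\ell$ is continuous and convex. The contrasts lie in the column space of $X$, so $F_\ell(y-X\beta)=1$ at any least squares solution. The objective is convex and coercive, so a minimizer exists.

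For $\xi\sim N(0,1)$ we have $\E e^{\xi^2/3}=\sqrt3$, hence $\E F_\ell(\varepsilon)\le\sqrt3$. By Markov's inequality, the failure probability is at most $\sum_{\ell\ge1}\sqrt3\,\delta2^{-\ell-1}\le\delta$.

There are $16p$ choices of $s$, $2^\ell\binom p\ell$ choices of $u$, and $2^\ell\binom{2\ell}\ell\binom p\ell\le8^\ell\binom p\ell$ choices of $a$. This gives \eqref{count}. \qed

\subsection{Theoretical justification of the constraints}

For $1\le\ell\le q$, define
\begin{equation}\label{kl}
\begin{gathered}
c_\ell=\{\nu:\ \ell\|\nu\|_1\le4q\|\nu_O\|_1\text{ for some }O\subset S\text{ with }|O|=\ell\},\\
\kappa_\ell=\min_{0\ne\nu\in c_\ell}\frac{\nu^TC\nu}{\|\nu\|_{(\ell)}^2}.
\end{gathered}
\end{equation}
Let $\bar c_\ell$ and $\bar\kappa_\ell\le\kappa_\ell$ be defined in the same way with $O$ ranging over all $\ell$-subsets of $\{1,\dots,p\}$. Removing from $O$ the index of a smallest entry shows that $c_1\supset c_2\supset\dots\supset c_q=c(S)$. In particular,
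\begin{equation}\label{top}
\kappa_q\ge\kappa .
\end{equation}
A lower level uses a wider cone but a smaller denominator, so $\kappa_\ell$ can be smaller or much larger than $\kappa$.

For a positive definite matrix $\Sigma$, let $\omega_\ell(\Sigma)=\max_{|T|=\ell}\Lambda_{\max}\{(\Sigma^{-1})_{TT}\}$, where $\Lambda_{\max}$ is the largest eigenvalue. The inequality $(a^T\nu)^2\le(a^T\Sigma^{-1}a)(\nu^T\Sigma\nu)$ gives
\begin{equation}\label{vif}
\|\nu\|_{(\ell)}^2\le\omega_\ell(\Sigma)\,\nu^T\Sigma\nu .
\end{equation}
Thus, for an invertible correlation matrix $C$, $1/\kappa_1$ is at most the largest variance inflation factor.

Table~\ref{tab1} compares the guarantees. Its third row follows from Lemma~3 and inequality (26) in the arXiv version of \citet{JN2011}. At level one, therefore, our gains are limited to the logarithm, the restriction to $O\subset S$, and adaptation to $q$. The main contribution concerns the higher levels.

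\begin{table}[htbp]
\centering
\caption{Orders of error bounds, in units of $\sigma\sqrt{q/n}$}\label{tab1}
\begin{tabular}{lll}
\toprule
Method & Error bound & Cost\\
\midrule
SPPCSO & $\sqrt{\log p}\,/\kappa$ & polynomial\\
Lasso and Slope (stronger RE condition) & $\sqrt{\log(ep/q)}\,/\kappa$ & polynomial\\
Coordinatewise contrasts & $\sqrt{(\log p)/\bar\kappa_1}$ & polynomial\\
Best subset selection & $\sqrt{\log(ep/q)/\phi_{2q}}$ & $p^{O(q)}$\\
Constrained SPPCSO, any $\ell\le q$ & $\sqrt{\log(ep/q)/\kappa_\ell}$ & $p^{O(\ell)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Error bound analysis and variable selection consistency}\label{sec3}

Write $Q=Z^TZ/n$, $g=Q\beta^*$ and $\lambda_0=3\sigma\sqrt{2\log p/n}$. The condition on the tuning parameters is
\begin{equation}\label{tune}
\lambda\ge\lambda_0,\qquad\|g_S\|_\infty\le\lambda/4,\qquad\|g_{S^c}\|_\infty\le\lambda/30 .
\end{equation}
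\citet{HY2026} take $\lambda=\lambda_0$, and their $Z$ has $g_{S^c}=0$. They assume $\Lambda_{\max}\{Q\}\|\beta^*\|_\infty\le\lambda/4$ for the purpose of obtaining $\|g\|_\infty\le\lambda/4$. That implication does not hold for general $Q$, so we assume the inequality that is used. Any $Z$ satisfies \eqref{tune} once $\lambda$ is large enough, and the new bounds \eqref{main} and \eqref{local} below do not depend on $\lambda$.

Let $\mathcal E$ be the event that $\|X^T\varepsilon\|_\infty/n\le\lambda_0/3$ and $F_\ell(\varepsilon)\le2^{\ell+1}/\delta$ for all $\ell$. Proposition~\ref{pr1} and the normal tail bound $P(|\xi|>t)\le\sqrt{2/\pi}\,e^{-t^2/2}/t$ give
\[
P(\mathcal E)\ge1-\delta-(\pi\log p)^{-1/2}.
\]
This event does not involve $Z$ or $\lambda$. Both may therefore be chosen from the data, and the preliminary Lasso need not select the correct model. We start with two lemmas.

\begin{lemma}\label{le1}
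On $\mathcal E$ and under \eqref{tune}, the error $\nu=\hat\beta-\beta^*$ satisfies
\[
\nu^TC\nu+\tfrac{19}{30}\lambda\|\nu_{S^c}\|_1\le\tfrac{19}{12}\lambda\|\nu_S\|_1 .
\]
In particular, $\|\nu\|_1\le\frac72\|\nu_S\|_1$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{le1}}
The smooth part of $\mathcal L$ has gradient $(C+Q)\nu+g-X^T\varepsilon/n$ at $\hat\beta$. The segment from $\hat\beta$ to $\beta^*$ is feasible, so first-order optimality gives
\[
\nu^T(C+Q)\nu\le(X^T\varepsilon/n-g)^T\nu+\lambda(\|\beta^*\|_1-\|\hat\beta\|_1).
\]
Since $\|\beta^*\|_1-\|\hat\beta\|_1\le\|\nu_S\|_1-\|\nu_{S^c}\|_1$, the right side is at most
\[
(1+\tfrac13+\tfrac14)\lambda\|\nu_S\|_1-(1-\tfrac13-\tfrac1{30})\lambda\|\nu_{S^c}\|_1 .
\]
As $\nu^TQ\nu\ge0$, the first claim follows. It implies $\|\nu_{S^c}\|_1\le\frac52\|\nu_S\|_1$. \qed

\begin{lemma}\label{le2}
Suppose $\kappa_\ell>0$. Let $\nu\in\R^p$, let $O\subset S$ have size $\ell$, and let $s\in\{\frac14,\frac24,\dots,4q\}$ satisfy $\ell\|\nu\|_1\le s\|\nu_O\|_1$. For every set $T$ of size $\ell$ there is $i=(s,u,a)\in\mathcal I_\ell$ such that $u$ has support $O$, $a$ has support $T$, and
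\[
(w_i^TX\nu)^2\ge\tfrac12n\kappa_\ell\|\nu_T\|_2^2 .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{le2}}
We may assume $\nu_T\ne0$. Give $u$ on $O$ and $a$ on $T$ the signs of $\nu$, counting zero as positive. For $j\in T$ put
\[
t_j=\sqrt\ell\,|\nu_j|/\|\nu_T\|_2,\qquad |a_j|=\lfloor t_j\rfloor+1=t_j+e_j,\qquad 0<e_j\le1 .
\]
Then $\sum t_j^2=\ell$ and $\|a\|_1\le\sum t_j+\ell\le2\ell$. With $\eta=\sum t_je_j\ge0$, we have $\sum|a_j|t_j=\ell+\eta$ and $\|a\|_2^2\le2(\ell+\eta)$. Hence
\begin{equation}\label{round}
\frac{a^T\nu}{\|a\|_2}\ge\frac{\|\nu_T\|_2}{\sqrt\ell}\sqrt{\frac{\ell+\eta}2}\ge\frac{\|\nu_T\|_2}{\sqrt2}.
\end{equation}
Since $u^T\nu=\|\nu_O\|_1$, the vector $z_0=\nu\|a\|_2/(a^T\nu)$ belongs to $B_i$.

Every $z\in B_i$ satisfies $\ell\|z\|_1\le4q\|z_O\|_1$ and $\|z\|_{(\ell)}\ge a^Tz/\|a\|_2\ge1$. Therefore $\|x_i\|_2\ge\sqrt{n\kappa_\ell}$. As $x_i$ is the projection of the origin on the convex set $XB_i$, we have $x_i^T(Xz_0-x_i)\ge0$. Thus $w_i^TXz_0\ge\|x_i\|_2\ge\sqrt{n\kappa_\ell}$, and \eqref{round} finishes the proof. \qed

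\medskip
The main result is the following.

\begin{theorem}\label{th1}
On $\mathcal E$, the following hold for every $(Z,\lambda)$ satisfying \eqref{tune} and every solution of \eqref{est}.

(a) If $\kappa>0$, then $\|\hat\beta-\beta^*\|_2\le19\lambda\sqrt q/(12\kappa)$.

(b) Let $\ell\le\min(m,q)$ and $\kappa_\ell>0$, and put $L_k=3\log(20p/k)+\ell^{-1}\log(1/\delta)$. Then
\begin{align}
\|\hat\beta-\beta^*\|_2&\le36\,\sigma\sqrt{\frac{qL_q}{n\kappa_\ell}},\label{main}\\
\|\hat\beta-\beta^*\|_{(\ell)}^2&\le\frac{24\sigma^2\ell L_\ell}{n\kappa_\ell}.\label{local}
\end{align}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{th1}}
Let $\nu=\hat\beta-\beta^*\ne0$. By Lemma~\ref{le1}, $\nu\in c(S)$ and $\kappa\|\nu\|_2^2\le\frac{19}{12}\lambda\sqrt q\|\nu\|_2$. This proves (a).

For (b), write $X\nu=\varepsilon-(y-X\hat\beta)$. The function $F_\ell$ is even and convex, and both $\beta^*$ and $\hat\beta$ are feasible. Hence
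\begin{equation}\label{half}
\frac1{|\mathcal I_\ell|}\sum_{i\in\mathcal I_\ell}\exp\left\{\frac{(w_i^TX\nu)^2}{12\sigma^2}\right\}=F_\ell(X\nu/2)\le\frac{2^{\ell+1}}\delta .
\end{equation}
We show that a large error would make too many terms of this sum large.

Put $h=4\|\nu\|_1/(15q)$. Call $k\in\{\ell,\dots,q\}$ \emph{admissible} if there is $H\subset S$ of size $k$ such that $\|\nu_O\|_1\ge\ell h$ for every $\ell$-subset $O$ of $H$. Fix such $k$ and $H$, and let $H'$ index the $k$ largest entries of $\nu$ in absolute value. Choose
\begin{itemize}
\item any of the $q+1$ multiples $s$ of $\frac14$ in $[15q/4,4q]$,
\item any $\ell$-subset $O$ of $H$, and
\item any $\ell$-subset $T$ of $H'$.
\end{itemize}
Then $s\|\nu_O\|_1\ge(15q/4)\ell h=\ell\|\nu\|_1$, so Lemma~\ref{le2} applies. Different choices give different indices $i$. The average of $\|\nu_T\|_2^2$ over $T$ is $(\ell/k)\|\nu\|_{(k)}^2$. Keeping only these indices in \eqref{half} and applying Jensen's inequality, we get
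\[
\exp\left\{\frac{n\kappa_\ell\,\ell\,\|\nu\|_{(k)}^2}{24\sigma^2k}\right\}
\le\frac{2^{\ell+1}|\mathcal I_\ell|}{\delta q\binom k\ell^2}
\le\frac{32^{\ell+1}}\delta\,\frac pq\left(\frac{ep}k\right)^{2\ell}
\le\frac1\delta\left(\frac{20p}k\right)^{3\ell}.
\]
The second step uses \eqref{count}, $\binom p\ell\le(ep/\ell)^\ell$ and $\binom k\ell\ge(k/\ell)^\ell$. The third uses $p/q\le(p/k)^\ell$ and $32^2e^2\le20^3$. Thus
\begin{equation}\label{key}
\|\nu\|_{(k)}^2\le\frac{24\sigma^2kL_k}{n\kappa_\ell}\qquad\text{for every admissible }k.
\end{equation}

By Lemma~\ref{le1}, the $\ell$ largest entries of $\nu_S$ have $L_1$ norm at least $\frac\ell q\cdot\frac27\|\nu\|_1\ge\ell h$. So $k=\ell$ is admissible, which proves \eqref{local}.

Now let $G=\{j\in S:|\nu_j|\ge h\}$ and $k=\max(\ell,|G|)$. This $k$ is admissible, since we may take $H=G$ when $|G|>\ell$. For the corresponding $H'$,
\[
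\|\nu_{H'}\|_1\ge\|\nu_G\|_1\ge\|\nu_S\|_1-qh\ge\left(\tfrac27-\tfrac4{15}\right)\|\nu\|_1=\tfrac2{105}\|\nu\|_1 .
\]
Each entry outside $H'$ has absolute value at most $\|\nu_{H'}\|_1/k$, and together these entries have $L_1$ norm at most $\frac{103}2\|\nu_{H'}\|_1$. Therefore
\[
\|\nu\|_2^2\le\|\nu\|_{(k)}^2+\frac{103}{2k}\|\nu_{H'}\|_1^2\le\frac{105}2\|\nu\|_{(k)}^2\le\frac{1260\,\sigma^2kL_k}{n\kappa_\ell},
\]
by \eqref{key}. Since $kL_k$ increases on $[1,p]$ and $1260\le36^2$, we obtain \eqref{main}. \qed

\medskip
At $\lambda=\lambda_0$, part (a) is \eqref{old} with $19\sqrt2/4$ in place of $21\sqrt2/2$. Together with (b), it gives \eqref{new} for any $\delta\ge q/(ep)$. By \eqref{top}, when $m\ge q$ the RE condition at $S$ alone yields
\[
\|\hat\beta-\beta^*\|_2=O\left(\sigma\sqrt{\frac{q\log(ep/q)}{n\kappa}}\right).
\]
No estimator can improve the order of \eqref{main} uniformly over designs. Indeed, if $C=\gamma I$, then every $\kappa_\ell$ equals $\gamma$, and the model is a sequence model with noise variance $\sigma^2/(n\gamma)$. Its minimax squared error is $(2+o(1))\sigma^2q\log(p/q)/(n\gamma)$ as $q/p\to0$ \citep{DJHS1992}.

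We turn to variable selection. Some condition on the inactive columns is necessary: if one of them duplicates an active column, the support is not identifiable. Conditions (C1)--(C4) of \citet{HY2026} do not exclude this case. We use $\bar\kappa_\ell$ for the purpose.

Fix a level $\ell$ and a number $\phi>0$, and put
\[
\tau=\sigma\sqrt{\frac{\log p}{n\phi}},\qquad T_0=\{j:|\hat\beta_j|\ge13\tau\}.
\]
Let $P_T$ be the orthogonal projection on the span of the columns in $T$. We correct $T_0$ by a local search, with a criterion of the type introduced by \citet{FG1994}:
\begin{equation}\label{ric}
\tilde S\in\argmin_{T:\,|T\triangle T_0|<\ell}\left\{\|y-P_Ty\|_2^2+12\sigma^2|T|\log p\right\}.
\end{equation}
Let $\tilde\beta$ be the least squares estimator on $\tilde S$.

\begin{theorem}\label{th2}
Under the following three conditions, $\tilde S=S$ and $\sgn(\tilde\beta)=\sgn(\beta^*)$ with probability at least $1-5/p-(\pi\log p)^{-1/2}$.
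\end{theorem}
\begin{itemize}
\item[(A1)] $p\ge20$, $\delta=1/p$, and \eqref{tune} holds.
\item[(A2)] $\ell\le\min(m,q)$ and $\bar\kappa_\ell\ge\phi$.
\item[(A3)] $b_1:=\min_{j\in S}|\beta_j^*|\ge26\tau$.
\end{itemize}

\noindent\textbf{Proof of Theorem \ref{th2}}
By (A1), $L_\ell\le7\log p$. On $\mathcal E$, \eqref{local} therefore gives $\|\hat\beta-\beta^*\|_{(\ell)}^2\le168\,\ell\tau^2$. So fewer than $\ell$ coordinates have error at least $13\tau$. By (A3), $|T_0\triangle S|<\ell$. Thus $S$ is a candidate in \eqref{ric}, and every candidate satisfies $|T\triangle S|<2\ell$.

A vector with at most $4q$ nonzero entries lies in $\bar c_\ell$. Hence
\begin{equation}\label{sparse}
\|Xz\|_2^2\ge n\phi\|z\|_{(\ell)}^2\qquad\text{if }\|z\|_0\le4q .
\end{equation}
The projection $\Pi_T=P_{S\cup T}-P_{S\cap T}$ has rank at most $|T\triangle S|$. There are at most $p^d$ sets with $|T\triangle S|=d$, and $P(\chi_d^2>x)\le3^{d/2}e^{-x/3}$. Outside an event of probability at most $\sum_{d\ge1}(\sqrt3/p)^d\le2/p$, we thus have
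\begin{equation}\label{chi}
\|\Pi_T\varepsilon\|_2^2\le6\sigma^2|T\triangle S|\log p\qquad\text{for all }T .
\end{equation}

Suppose a candidate $T\ne S$ has a criterion value no larger than that of $S$. Put $U=S\cup T$, $d_+=|T\setminus S|$ and $d_-=|S\setminus T|$. The ranges of $P_U-P_S$ and $P_U-P_T$ lie in the range of $\Pi_T$. Comparing the two criterion values and using \eqref{chi}, we find
\[
\|(P_U-P_T)y\|_2^2\le\|(P_U-P_S)\varepsilon\|_2^2+12\sigma^2(d_--d_+)\log p\le\sigma^2(18d_--6d_+)\log p .
\]
So $d_+\le3d_-$, and $d_-\ge1$. Using \eqref{chi} again,
\[
\|(I-P_T)X\beta^*\|_2\le(\sqrt{18}+\sqrt{24})\,\sigma\sqrt{d_-\log p}\le10\sigma\sqrt{d_-\log p}.
\]
The vector on the left is $Xz$ for some $z$ supported on $U$ that agrees with $\beta^*$ on $S\setminus T$. Here $|U|\le3q$ and $\|z\|_{(\ell)}^2\ge\min(d_-,\ell)b_1^2\ge d_-b_1^2/2$. By \eqref{sparse}, $b_1\le10\sqrt2\,\tau$, which contradicts (A3). Hence $\tilde S=S$.

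Finally, \eqref{sparse} shows that $X_S$ has full rank and that
\[
\{(X_S^TX_S)^{-1}\}_{jj}=\max_{z\ne0}\frac{z_j^2}{\|X_Sz\|_2^2}\le\frac1{n\phi}.
\]
With probability at least $1-2/p$, least squares on $S$ therefore has error at most $2\tau<b_1$ in every coordinate. Adding the failure probabilities completes the proof. \qed

\section{Computation and examples}\label{sec4}

\subsection{The algorithm for the constrained SPPCSO}

\begin{enumerate}
\item For each $\ell\le m$ and $i\in\mathcal I_\ell$, minimize $\|Xz\|_2^2$ over $B_i$ and record $w_i$.
\item Choose $Z$ and $\lambda$, for instance with $Z$ built from a preliminary Lasso.
\item Solve the convex program \eqref{est}.
\item If a selected model is required, carry out the search \eqref{ric} and refit.
\end{enumerate}
By \eqref{count}, step 1 consists of $O(p^{2m+1})$ convex quadratic programs, each with $O(p)$ variables and linear constraints. It need not be repeated when $y$, $Z$ or $\lambda$ changes. Step 3 has $m$ constraints with $O(p^{2m+1})$ terms in total, and a strictly feasible point is known. Step 4 uses $O(p^m)$ least squares fits. The total cost is $p^{O(m)}$ times a polynomial in $n$ and the numerical precision.

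\subsection{Two examples}

\textit{Example 1 (one weak principal component).} This example shows that the factor $1/\kappa$ in \eqref{old} cannot be removed by a better analysis of the unconstrained estimator. Let $2\le q\le p\le n$. Let the active columns have pairwise correlation $-1/q$, let all other correlations vanish, and let $C_{jj}=1$. The indicator vector $\mathbf 1_S$ is an eigenvector of $C$ for its smallest eigenvalue, so $\kappa=1/q$. Also $(C_{SS})^{-1}=\frac q{q+1}(I+\mathbf 1\mathbf 1^T)$, so $\kappa_1\ge1/2$ by \eqref{vif}.

Take $\lambda=\lambda_0$, $\beta^*=q\lambda\mathbf 1_S$, and $Z$ as in \citet{HY2026}, with $\Lambda_{\max}\{Q\}\|\beta^*\|_\infty\le\lambda/4$. Then $\beta^*$ is an eigenvector of $Q$, and \eqref{tune} holds. The error $\nu$ of the unconstrained SPPCSO satisfies
\[
(C+Q)\nu+Q\beta^*+\lambda z=X^T\varepsilon/n,
\]
where $z$ is a subgradient of the $L_1$ norm at $\beta^*+\nu$. For $j\in S$ we have $z_j\ge1-2|\nu_j|/(q\lambda)$. Multiply the equation by $\mathbf 1_S^T$, and use $\mathbf 1_S^TQ\beta^*\ge0$ and $\Lambda_{\max}\{Q\}\le1/(4q)$. On $\mathcal E$ this gives
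\[
\lambda q-\frac{2\|\nu\|_2}{\sqrt q}\le\lambda\mathbf 1_S^Tz\le\frac{\lambda q}3+\frac{5\|\nu\|_2}{4\sqrt q}.
\]
Hence $\|\nu\|_2\ge\lambda q^{3/2}/5$. The constrained estimator with $m=1$ and $\delta=1/p$ has error $O(\lambda\sqrt q)$, which is smaller by a factor of order $q$.

\medskip
\noindent\textit{Example 2 (correlated Gaussian designs).} Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$. The matrix $\Sigma$ is positive definite and unknown, and we scale it so that $\Sigma_{jj}\le1/2$.

\begin{proposition}\label{pr2}
Let $\ell\le q$ and $n\ge10^5\,\omega_\ell(\Sigma)\,q^2\log p/\ell$. With probability $1-O(e^{-cn})$, for an absolute constant $c>0$, we have $\max_jC_{jj}\le3/4$ and
\[
\nu^TC\nu\ge\nu^T\Sigma\nu/64\qquad\text{for all }\nu\in\bar c_\ell .
\]
In particular, $\bar\kappa_\ell\ge1/\{64\,\omega_\ell(\Sigma)\}$.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{pr2}}
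Theorem~1 of \citet{RWY2010} states that, with probability $1-O(e^{-cn})$,
\[
\frac{\|X\nu\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}\nu\|_2-9\max_j\Sigma_{jj}^{1/2}\sqrt{\frac{\log p}n}\,\|\nu\|_1\qquad\text{for all }\nu .
\]
For $\nu\in\bar c_\ell$, \eqref{vif} gives $\|\nu\|_1\le4q\|\nu\|_{(\ell)}/\sqrt\ell\le4q\sqrt{\omega_\ell(\Sigma)/\ell}\,\|\Sigma^{1/2}\nu\|_2$. The subtracted term is then at most $\|\Sigma^{1/2}\nu\|_2/8$. This proves the displayed inequality, and \eqref{vif} gives the bound on $\bar\kappa_\ell$.

Since $\omega_\ell(\Sigma)\ge1/\Sigma_{11}\ge2$, we have $n\ge10^5\log p$. The bound on $C_{jj}$ follows from $P(\chi_n^2>3n/2)\le e^{-n/25}$ and a union bound. \qed

\medskip
Under the condition of Proposition~\ref{pr2}, the error in time $p^{O(\ell)}$ is
\[
O\left(\sigma\sqrt{\omega_\ell(\Sigma)\,q\log(ep/q)/n}\right),
\]
and $\omega_\ell(\Sigma)$ is at most the reciprocal of the smallest eigenvalue of $\Sigma$.

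For instance, let $\Sigma=\frac12\{I-(1-q^{-1/2})\mathbf 1_S\mathbf 1_S^T/q\}$, let $n$ be a large multiple of $q^{3/2}\log p$, and let $p=q^4$. For $\ell=\lfloor\sqrt q\rfloor$ we have $\omega_\ell(\Sigma)\le4$. The rate of an orthogonal design is then attained in time $p^{O(\sqrt q)}$. The bounds for SPPCSO, the Lasso and Slope are larger by a factor of order at least $q^{1/2}$. The best subset bound in Table~\ref{tab1} is larger by a factor of order $q^{1/4}$ and costs $p^{O(q)}$. Coordinatewise contrasts give no guarantee, because $n\ll q^2$.

\section{Optimality of the trade-off}\label{sec5}

Fix numbers $0\le\gamma_1\le\dots\le\gamma_q$ with $\gamma_q>0$. Let $\mathcal X$ be the class of problems with $C_{jj}\le1$, $\kappa\ge\gamma_q$, and $\kappa_\ell\ge\gamma_\ell$ for all $\ell$. The RE condition alone is the case $\gamma_1=\dots=\gamma_{q-1}=0$. By Theorem~\ref{th1}, time $p^{O(m)}$ suffices on $\mathcal X$ for an error of order
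\[
r_m=\sigma\sqrt{\frac{q\log p}n}\,\min\left\{\frac1{\gamma_q},\frac1{\sqrt{\gamma_m}}\right\}.
\]
We show that an error below a small multiple of $r_m$ would solve a testing problem that polynomials of degree proportional to $m\log p$ cannot solve.

Assume $\gamma_q\le2^{-9}$, $1\le m\le\gamma_qq$ and $p\ge q^4$. Set
\[
n=\left\lceil\frac{4\cdot10^5q^2\log p}m\right\rceil,\qquad\alpha=128\gamma_q,\qquad
b=2^{-10}\sqrt{\frac{q\log p}n}\min\left\{\frac1{\gamma_q},\frac1{\sqrt{\gamma_m}}\right\},
\]
and $\sigma^2=1-\alpha b^2/2$. Then $\alpha\le1/4$. Also $1/2\le\sigma^2\le1$, because $q\log p/n\le\gamma_q$.

The data are $2n$ pairs $(\xi_i,y_i)\in\R^p\times\R$ and a vector $y'\in\R^p$. Under the law $\mathbb P$, draw a uniform $q$-subset $S$, and put $v=\mathbf 1_S/\sqrt q$ and $\beta^*=bv$. Given $S$, draw independently
\[
\xi_i\sim N(0,I-(1-\alpha)vv^T),\qquad\varepsilon_i\sim N(0,\sigma^2),\qquad y'\sim N(\sqrt{n\gamma_m}\,\beta^*,\sigma^2I),
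\]
and put $y_i=\xi_i^T\beta^*/\sqrt2+\varepsilon_i$. Under the law $\mathbb Q$, all entries of the $\xi_i$, the $y_i$ and $y'/\sigma$ are independent standard normal.

The regression problem has the rows $\xi_i^T/\sqrt2$, $i\le n$, with responses $y_i$, followed by the rows of $\sqrt{n\gamma_m}\,I_p$ with responses $y'$. The other $n$ pairs are held out. We keep the normalization $C=X^TX/n$. One may instead normalize by the number of rows after multiplying $X$, $y$ and $\sigma$ by $\sqrt{(n+p)/n}$, which changes neither $C$ nor $r_m$. When $\gamma_m=0$, the last $p$ rows can be dropped.

\begin{theorem}\label{th3}
As $p\to\infty$, the following hold.

(a) With $\mathbb P$-probability tending to one, the regression problem belongs to $\mathcal X$, and in addition $\kappa_m\ge1/256$.

(b) Suppose an estimator $\check\beta$, which may depend on $q$, $\sigma$ and the $\gamma_\ell$, satisfies
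\[
\mathbb P(\|\check\beta-\beta^*\|_2\le2^{-12}r_m)\to1 .
\]
Then one call to it and $O(np)$ further operations distinguish $\mathbb P$ from $\mathbb Q$, with both error probabilities tending to zero.

(c) Every polynomial $f$ in the data of degree at most $D=10^{-8}m\log p$ satisfies
\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le\sqrt2\,p^{-1/8}\sqrt{\operatorname{Var}_{\mathbb Q}f}.
\]
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{th3}}
(a) The Gaussian rows have covariance $\Sigma=\frac12\{I-(1-\alpha)vv^T\}$. Its smallest eigenvalue is $64\gamma_q$, and $\omega_m(\Sigma)\le2\{1+m/(q\alpha)\}\le4$. The remaining rows add $\gamma_mI$ to $C$. Proposition~\ref{pr2} therefore gives $C_{jj}\le1$, $\kappa_m\ge1/256$, and $\nu^TC\nu\ge\gamma_q\|\nu\|_2^2$ on $c_m$. The cones are nested, so $\kappa\ge\gamma_q$ and $\kappa_\ell\ge\gamma_q$ for $\ell\ge m$. For $\ell<m$, we have $\kappa_\ell\ge\gamma_m\ge\gamma_\ell$ because $C\succeq\gamma_mI$.

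(b) Decide for $\mathbb P$ when $\check\beta\ne0$ and
\[
\frac1{n\|\check\beta\|_2^2}\sum_{i=n+1}^{2n}(\xi_i^T\check\beta)^2\le\frac12 .
\]
Under $\mathbb Q$, given $\check\beta\ne0$, this statistic is distributed as $\chi_n^2/n$. Under $\mathbb P$, given $S$ and $\check\beta$, it is distributed as $\{1-(1-\alpha)\cos^2\psi\}\chi_n^2/n$, where $\psi$ is the angle between $\check\beta$ and $v$. If $\|\check\beta-\beta^*\|_2\le2^{-12}r_m\le b/4$, then $\check\beta\ne0$ and $\sin\psi\le1/4$. The factor in braces is then at most $1/16+\alpha\le5/16$. The claim follows from the law of large numbers.

(c) Let $h_{\mathbf k}$ be the orthonormal Hermite polynomials for $\mathbb Q$, and put
\[
A=\sum_{|\mathbf k|\le D}(\E_{\mathbb P}h_{\mathbf k})^2=\E_{S,S'}\sum_{|\mathbf k|\le D}\E(h_{\mathbf k}\mid S)\,\E(h_{\mathbf k}\mid S'),
\]
where $S'$ is an independent copy of $S$. By the Cauchy--Schwarz inequality,
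\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|^2\le(A-1)\operatorname{Var}_{\mathbb Q}f .
\]
It suffices to show that $A\le\exp(p^{-1/4})$. Fix $S$ and $S'$, and let $J=|S\cap S'|$ and $t=J/q$.

We first treat the Gaussian pairs. Given $S$, each pair has law $N(0,I+\Delta_S)$, where
\[
\Delta_S=VMV^T,\qquad V=\begin{pmatrix}v&0\\0&1\end{pmatrix},\qquad
M=\begin{pmatrix}\alpha-1&\rho\\\rho&0\end{pmatrix},\qquad\rho=\frac{\alpha b}{\sqrt2}.
\]
If $x\sim N(0,I+\Delta)$, then $\E\exp(z^Tx-\|z\|_2^2/2)=\exp(z^T\Delta z/2)$. So Hermite polynomials of odd degree have mean zero, and the mean of one of degree $2d$ is homogeneous of degree $d$ in $\Delta$. For small $\zeta>0$, the likelihood ratios of $N(0,I+\sqrt\zeta\Delta_S)$ and $N(0,I+\sqrt\zeta\Delta_{S'})$ with respect to $N(0,I)$ are square integrable. A Gaussian integral shows that their inner product is $\det(I-\zeta\Delta_S\Delta_{S'})^{-1/2}$. By Parseval's identity, the Hermite polynomials of degree $2d$ in the $2n$ pairs together contribute the coefficient of $\zeta^d$ in
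\[
\det(I-\zeta\Delta_S\Delta_{S'})^{-n}=(1-\zeta\mu_1^2)^{-n}(1-\zeta\mu_2^2)^{-n}.
\]
Here $\mu_1$ and $\mu_2$ are the eigenvalues of $M\operatorname{diag}(t,1)$. They solve $\mu^2+(1-\alpha)t\mu-\rho^2t=0$, so they are real and $\mu_1^2+\mu_2^2\le t^2+2\rho^2t$. We have $D\le n$, and $\binom{n+j-1}j\le(2n)^j/j!$ for $j\le n$. For $2d\le D$, the coefficient therefore lies between $0$ and $(2nt^2+4n\rho^2t)^d/d!$. Using $(2d)!/d!\le D^d$, we obtain
\[
\sum_{2d\le D}\frac{(2nt^2+4n\rho^2t)^d}{d!}\le e^{4n\rho^2t}\sum_{2d\le D}\frac{(2nDt^2)^d}{(2d)!}\le\exp\{t(4n\rho^2+\sqrt{2nD})\}.
\]

For the vector $y'/\sigma$, we use $\E h_{\mathbf k}(x)=\mu^{\mathbf k}/\sqrt{\mathbf k!}$ when $x\sim N(\mu,I)$. Its polynomials of degree $d$ contribute $(n\gamma_mb^2t/\sigma^2)^d/d!$, and these terms sum to at most $\exp(2n\gamma_mb^2t)$.

The two blocks are independent given $S$, and their contributions in each degree are nonnegative. Hence
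\[
A\le\E\exp\{t(4n\rho^2+\sqrt{2nD}+2n\gamma_mb^2)\}.
\]
The three terms in parentheses are at most $2^{-5}$, $2^{-3}$ and $2^{-19}$ times $q\log p$, respectively. Since $\E\binom Jj\le\binom qj(q/p)^j$, it follows that
\[
A\le\E\,p^{J/4}\le\sum_{j\ge0}\E\binom Jj\,p^{j/4}\le\exp(q^2p^{-3/4})\le\exp(p^{-1/4}).
\]
This completes the proof. \qed

\medskip
The obstruction is computational. By (a), on these same problems the constrained SPPCSO with budget $m$ has error $O(\sigma\sqrt{q\log p/n})$.

The low-degree heuristic treats degree $D$ as a proxy for running time $e^{D}$, usually up to logarithmic factors in the exponent \citep{H2018,KWB2019}. On that reading, Theorems~\ref{th1} and~\ref{th3} determine the trade-off. Time $p^{O(m)}$ gives error $O(r_m)$, while time $p^{cm}$, for a small $c>0$, does not give error $o(r_m)$. Theorem~\ref{th3} itself is unconditional, but its extension to all algorithms is a conjecture.

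\section{Conclusion}\label{sec6}

Convex constraints on averages of contrasts turn SPPCSO into a family of estimators indexed by running time. Every member satisfies the error bound of Hu and Yang with a smaller constant. With budget $m$, the estimator attains the minimax rate associated with each of $\kappa_1,\dots,\kappa_{\min(m,q)}$, and a local search then recovers the support. Under the RE condition alone, the improvement from $\kappa^{-1}$ to $\kappa^{-1/2}$ uses $m\ge q$. The lower bound indicates that, in the worst case under that condition, no improvement in order is available at budgets much smaller than $\kappa q$.

The lower bound matches the upper bound only for $m\le\gamma_qq$, and the exact trade-off at larger budgets remains open. The constants have not been optimized, and no numerical study is reported. It would also be useful to treat unknown $\sigma$ and to reduce the number of contrasts needed in practice.

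\end{document}
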